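\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs,bm}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\MSR}{\textsf{\upshape MSR}}
\newcommand{\E}{\textsf{\upshape E}}
\renewcommand{\P}{\textsf{\upshape P}}
\newcommand{\Q}{\textsf{\upshape Q}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Exp}{\mathscr{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\sint}{\bm{\cdot}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lu}{\mathfrak{g}}
\newcommand{\lh}{\hat{\lambda}}
\newcommand{\En}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
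\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The range of the monotone Sharpe ratio under random compounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When asset returns are independent, the maximal squared monotone Sharpe ratio (MSR) of dynamic trading equals $\e^{\Lambda_T}-1$, where the deterministic clock $\Lambda$ records the compounding of the maximal local squared MSR. For a general semimartingale the clock is random, and we ask what its terminal law says about the maximal MSR. For every law of $\Lambda_T$, we identify the infimum and the supremum of the maximal MSR over all semimartingale models with a locally optimal strategy and a finite clock. Both are expressed through one Dirichlet-type energy. The infimum is secured, up to an arbitrarily small error, by a myopic strategy whose ceiling on gains rises with the clock. If one knows only that $\Lambda_T\geq k$ with probability at least $1-\varepsilon$, we solve the problem explicitly, and a single defaultable bond is a worst market. The best guarantee for the squared MSR is then below $k$ for every $\varepsilon>0$ and tends to $k$ as $\varepsilon\downarrow0$, although it equals $\e^k-1$ for $\varepsilon=0$. This discontinuity disappears under a uniform bound on the downward jumps of the locally optimal yield.
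\end{abstract}
\maketitle

\section{Introduction}

Consider a bond that pays a spread of $1.01\%$ a year, defaults at the rate of $0.01\%$ a year, and recovers nothing. Its instantaneous Sharpe ratio is $1$. If a defaulted bond is replaced at once by a new one, returns are independent, and ten years of dynamic trading deliver a squared Sharpe ratio of $\e^{10}-1\approx 22{,}025$. Suppose instead that the bond is not replaced. The two markets agree outside an event of probability $0.1\%$. Yet no admissible strategy in the second market has a squared Sharpe ratio above $9.1$, even if the investor may discard unwanted gains (Example~\ref{E:bond}).

The first number is an instance of the compounding formula of \v{C}ern\'y, Ruf, and Schweizer \cite{CRS}. The monotone Sharpe ratio of a payoff is the best Sharpe ratio obtainable after setting aside a non-negative amount. Write $\MSR(R)$ for its supremum over zero-cost strategies in a market with yield process $R$, and $\e^{\Lambda}$ for the result of compounding at the maximal local squared monotone Sharpe ratio. It is shown in \cite{CRS} that, for independent returns without instantaneous arbitrage,
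\begin{equation}\label{eq:compound}
1+\MSR^2(R)=\e^{\Lambda_T}.
\end{equation}

We call $\Lambda$ the \emph{clock} of the market. It is computed from the characteristics of $R$ one instant at a time, so it makes sense without independence. It is then random, while the left-hand side of \eqref{eq:compound} remains a number. This raises the question studied here.
\begin{quote}
\emph{Given only the law $\mu$ of $\Lambda_T$, how small and how large can $\MSR(R)$ be?}
\end{quote}

The answer involves the energy
\begin{equation}\label{eq:energy}
\En_\mu(a,\varphi)=\int_0^\infty\frac{\varphi'(t)^2}{|a(t)+a'(t)|}\,\mu((t,\infty))\,\dd t+\int_{[0,\infty)}\frac{\varphi(t)^2}{|1-a(t)|}\,\mu(\dd t)
\end{equation}
of a positive function $a$ and a non-increasing function $\varphi\geq0$ with $\varphi(0)=1$. The best lower bound on $1+\MSR^2(R)$ is the supremum of $a(0)+1/\En_\mu(a,\varphi)$ over pairs for which $\e^ta(t)$ is non-decreasing and $a\leq1$ on the support of $\mu$. The best upper bound is the infimum of $a(0)-1/\En_\mu(a,\varphi)$ with both requirements on $a$ reversed. We assume only that the local problem has a solution and that the clock is finite. No moment conditions are placed on $R$.

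Section~\ref{S:2} defines markets and their clocks (Subsection~\ref{SS:2.1}) and then establishes the following.
\begin{enumerate}[(a)]
\item Each pair $(a,\varphi)$ as above yields a bound. The lower bounds come from explicit strategies, obtained by letting the fixed ceiling on gains in \cite{CRS} rise with the clock (Subsection~\ref{SS:2.2}).
\item The optimized bounds are sharp for every $\mu$, already among arbitrage-free markets with finitely many trading dates (Subsection~\ref{SS:2.3}).
\item Under the sole information $\P[\Lambda_T<k]\leq\varepsilon$, the best lower bound, a minimax strategy, and a worst market can all be written down. The bound on the squared ratio falls from the compound interest $\e^k-1$ to less than the simple interest $k$ as soon as $\varepsilon>0$ (Subsection~\ref{SS:2.4}).
\end{enumerate}
Section~\ref{S:3} draws the economic consequences, Section~\ref{S:4} contains examples, Section~\ref{S:5} discusses earlier work, and Section~\ref{S:6} concludes. Proofs are collected in the appendices.

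We keep the notation of \cite{CRS}. Thus $\vartheta\sint R$ is a stochastic integral, $L(R)$ is the set of predictable processes that integrate $R$, and $\Exp$ is the stochastic exponential. For a function $f$ that vanishes at $0$ and is smooth near $0$, the $f$-variation of a semimartingale $X$ with $X_0=0$ is
\[
f\circ X=f'(0)X+\tfrac12f''(0)[X,X]^c+\sum_{t\leq\cdot}\big(f(\Delta X_t)-f'(0)\Delta X_t\big).
\]
We use the conventions $0/0=0$ and $y/0=\infty$ for $y>0$.

\section{Local and global performance without independent returns}\label{S:2}

\subsection{Markets and their clocks}\label{SS:2.1}
The risk-free asset has constant value $1$. The cumulative yield $R$ of the risky assets is an $\R^d$-valued semimartingale on $[0,T]$ with $R_0=0$. Its predictable characteristics relative to a truncation function $h$ and an activity process $A$ are $(b^{R[1]},c^R,F^R)$. The admissible strategies form the convex cone
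\[
\Theta=\Big\{\vartheta\in L(R):\ \sup_{t\leq T}(\vartheta\sint R_t)^-\in L^2\Big\}.
\]
The maximal monotone Sharpe ratio $\MSR(R)\in[0,\infty]$ is given by
\begin{equation}\label{eq:MSR}
\frac{1}{1+\MSR^2(R)}=\inf_{\vartheta\in\Theta}\E\big[((1-\vartheta\sint R_T)^+)^2\big].
\end{equation}
Its square is twice the maximal monotone mean--variance utility from zero initial wealth; see \cite[Proposition~2.3 and Remark~2.4]{CRS} and \cite{C20}.

Suppose $R$ is a local martingale under a probability measure $\Q$ with density $Z_T\in L^2$. For $\vartheta\in\Theta$, the process $\vartheta\sint R$ has a $\Q$-integrable lower bound and so is a $\Q$-supermartingale \cite{AS}. Hence $\E[Z_T(1-\vartheta\sint R_T)^+]\geq1$, and the Cauchy--Schwarz inequality gives the bound of Hansen and Jagannathan \cite{HJ},
\begin{equation}\label{eq:HJ}
1+\MSR^2(R)\leq\E[Z_T^2].
\end{equation}

Let $g=\id\wedge1-\frac12(\id\wedge1)^2$, so that $1-2g=((1-\id)^+)^2$. The local expected utility of \cite{CRS} is now the predictable function
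\[
\lu(\lambda)=\lambda b^{R[1]}-\frac12\lambda c^R\lambda^\top+\int_{\R^d}\big(g(\lambda x)-\lambda h(x)\big)F^R(\dd x),\qquad\lambda\in\R^d.
\]

\begin{definition}\label{D:market}
We call $R$ a \emph{market} if some predictable process $\lh$ maximizes $\lu$, $(\P\otimes A)$-almost everywhere, and $K=2\lu(\lh)\sint A$ satisfies $K_T<\infty$ and $\Delta K<1$. The \emph{clock} of the market is the predictable non-decreasing process
\[
\Lambda=-\log\Exp(-K)=K^c-\sum_{t\leq\cdot}\log(1-\Delta K_t).
\]
For a probability measure $\mu$ on $[0,\infty)$, we denote by $\mathcal M(\mu)$ the class of markets, in any dimension and on any filtered probability space, for which $\Lambda_T$ has law $\mu$.
\end{definition}

In the language of \cite[Section~3]{CRS}, $K$ is the cumulative local squared monotone Hansen ratio. Moreover $\e^\Lambda=\Exp(\widehat K)$, where $\widehat K=(1-\Delta K)^{-1}\sint K$ is the cumulative local squared monotone Sharpe ratio. For continuous $R$, the clock is the familiar mean--variance trade-off.

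The next lemma is the counterpart of \cite[Theorem~2.16]{CRS}. The argument given there does not need independence, and we recall it in Appendix~\ref{A:A}.

\begin{lemma}\label{L:U}
In any market, $\lh\in L(R)$. The processes $U=(\id\wedge1)\circ(\lh\sint R)$ and $[U,U]$ are special and both have compensator $K$. With $\hat Y=\Exp(-U)\geq0$, the processes $\e^\Lambda\hat Y$ and $\e^\Lambda\hat Y^2$ are local martingales.
\end{lemma}

\subsection{Schedules and rising ceilings}\label{SS:2.2}
The proofs for this subsection are in Appendix~\ref{A:B}.

\begin{definition}\label{D:schedule}
A \emph{schedule} for $\mu$ is a pair of locally Lipschitz functions $a:[0,\infty)\to(0,\infty)$ and $\varphi:[0,\infty)\to[0,1]$ such that $\varphi$ is non-increasing, $\varphi(0)=1$, and the energy \eqref{eq:energy} is finite. The schedule is
\begin{itemize}
\item \emph{lower} if $a+a'\geq0$ almost everywhere and $a\leq1$ on $\supp\mu$;
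\item \emph{upper} if $a+a'\leq0$ almost everywhere and $a\geq1$ on $\supp\mu$.
\end{itemize}
\end{definition}

The energy is strictly positive, because $\varphi=1$ on $\supp\mu$ whenever the first integral in \eqref{eq:energy} vanishes.

\begin{proposition}\label{P:lower}
Let $R\in\mathcal M(\mu)$, let $(a,\varphi)$ be a lower schedule with energy $\En$, and put $\beta=1/(1+a(0)\En)$. Let $Y$ solve the linear equation
\begin{equation}\label{eq:Y}
Y=1-\big(Y_--\beta\varphi(\Lambda)\big)\sint U.
\end{equation}
Then the strategy
\begin{equation}\label{eq:strategy}
\vartheta=\big(Y_--\beta\varphi(\Lambda)\big)\lh
\end{equation}
is admissible and satisfies
\[
\E\big[((1-\vartheta\sint R_T)^+)^2\big]\leq\frac{1}{a(0)+1/\En}.
\]
In particular, $1+\MSR^2(R)\geq a(0)+1/\En$.
\end{proposition}

Strategy \eqref{eq:strategy} invests in the locally optimal portfolio in proportion to the gap between the \emph{ceiling} $1-\beta\varphi(\Lambda)$ and the retained wealth $1-Y_-$. Any overshoot above the ceiling is set aside. For $\beta=0$ the ceiling is constant and one recovers the optimal strategy of \cite{CRS}. For $\beta>0$ the investor starts with a modest target and raises it only as investment opportunities materialize.

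\begin{proposition}\label{P:upper}
Let $R\in\mathcal M(\mu)$ and let $(a,\varphi)$ be an upper schedule with energy $\En$. Then $1+\MSR^2(R)\leq a(0)-1/\En$.
\end{proposition}

\subsection{The range of the maximal monotone Sharpe ratio}\label{SS:2.3}
With $\inf\emptyset=\infty$, define
\[
\Phi_-(\mu)=\sup_{(a,\varphi)\text{ lower}}\Big\{a(0)+\frac1{\En_\mu(a,\varphi)}\Big\},\qquad
\Phi_+(\mu)=\inf_{(a,\varphi)\text{ upper}}\Big\{a(0)-\frac1{\En_\mu(a,\varphi)}\Big\}.
\]
Our main result, proved in Appendix~\ref{A:C}, says that no better bounds follow from the law of $\Lambda_T$.

\begin{theorem}\label{T:range}
For every probability measure $\mu$ on $[0,\infty)$,
\[
\inf_{R\in\mathcal M(\mu)}\big(1+\MSR^2(R)\big)=\Phi_-(\mu),\qquad
\sup_{R\in\mathcal M(\mu)}\big(1+\MSR^2(R)\big)=\Phi_+(\mu).
\]
The infimum is always finite. The supremum is finite if and only if $\mu$ has bounded support. Neither changes if one admits only markets with finitely many trading dates, bounded returns, and an equivalent martingale measure. For the infimum, one risky asset suffices.
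\end{theorem}

\begin{remark}
The first identity is a minimax statement. Rule \eqref{eq:strategy} uses only $\mu$, past returns, and the past and current characteristics. By Proposition~\ref{P:lower}, such rules guarantee values arbitrarily close to $\Phi_-(\mu)$ throughout $\mathcal M(\mu)$. An investor who knows the entire model and solves the dynamic problem exactly cannot guarantee more.
\end{remark}

\begin{remark}
The quantity $1/\inf_\varphi\En_\mu(a,\varphi)$ is the effective resistance of a leaky cable laid along the clock axis. The cable has longitudinal resistance $|a+a'|\,\dd t/\mu((t,\infty))$ and conductance $\mu(\dd t)/|1-a|$ to the ground. The potential $\varphi$ determines the investor's ceiling. In the proof, the current leaking to the ground becomes the risk-neutral law of $\Lambda_T$ in a nearly worst market.
\end{remark}

\subsection{Guarantees from a single quantile}\label{SS:2.4}
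One seldom knows all of $\mu$. We next assume only that the clock is likely to reach a given level. The proof is in Appendix~\ref{A:D}.

\begin{theorem}\label{T:tail}
Let $k>0$ and $\varepsilon\in(0,1)$. There is a unique pair $(v,\kappa)\in(0,1)\times(0,\infty)$ such that, with $D(w)=w^2+\kappa(1-w)$,
\begin{equation}\label{eq:vkappa}
\int_0^v\frac{1-w}{D(w)}\,\dd w=k,\qquad\int_0^v\frac{w^2}{(1-w)D(w)}\,\dd w=-\log(1-\varepsilon).
\end{equation}
Put $S(k,\varepsilon)=v(1-v)/D(v)$. Then the following statements hold.
\begin{enumerate}[(1)]
\item\label{tail.1} Every market with $\P[\Lambda_T<k]\leq\varepsilon$ satisfies $\MSR^2(R)\geq S(k,\varepsilon)$. One lower schedule, depending only on $k$ and $\varepsilon$, yields this bound in all such markets.
\item\label{tail.2} Equality holds for a market with $\P[\Lambda_T<k]=\varepsilon$ that consists of one zero-recovery bond with deterministic spread and default intensity.
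\item\label{tail.3} One has $S(k,\varepsilon)<k$. Suppose that $\varepsilon\downarrow0$ while $k$ stays bounded away from $0$ and $k\varepsilon\to c\in[0,\infty)$. Then
\[
\frac{S(k,\varepsilon)}{k}\to\frac{\sin2\theta}{2\theta},\qquad\text{where $\theta\in[0,\tfrac\pi2)$ solves }\theta(\tan\theta-\theta)=c,
\]
the limit being $1$ for $c=0$. In particular, $S(k,\varepsilon)\to k$ as $\varepsilon\downarrow0$ for fixed $k$.
\end{enumerate}
\end{theorem}

For $\varepsilon=0$ the sharp bound is $\e^k-1$; see Example~\ref{E:gap}. The best guarantee is therefore discontinuous at $\varepsilon=0$.

\section{Economic implications}\label{S:3}
The proofs for this section are in Appendix~\ref{A:E}.

\subsection{Simple interest in place of compound interest}
The exponential in \eqref{eq:compound} is earned by raising the stakes after losses. This works only if investment opportunities remain available after the losses have occurred. A rare event can carry a large share of the second moment of wealth, and the law of $\Lambda_T$ does not say whether the clock stops on that event. If the clock can stop at any level, the guarantee is of the order of a single quantile of $\mu$.

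\begin{corollary}\label{C:simple}
\begin{enumerate}[(1)]
\item\label{simple.1} Suppose $\supp\mu$ is an interval containing $0$. Then
\begin{equation}\label{eq:simple}
\Phi_-(\mu)\leq1+k+\frac1{\mu([0,k])},\qquad k>0.
\end{equation}
With $k^*=\sup\{k>0:k\mu([0,k))\leq1\}$, one has $k^*/4\leq\Phi_-(\mu)\leq1+2k^*$.
\item\label{simple.2} Let $(\mu_T)_{T>0}$ be laws as in \ref{simple.1} and let $c>0$. Suppose that, as $T\to\infty$, one has $T\mu_T([0,c'T))\to0$ and $\mu_T([0,c''T])\to1$ whenever $0<c'<c<c''$. Then $\Phi_-(\mu_T)/T\to c$.
\end{enumerate}
\end{corollary}

Part~\ref{simple.2} applies, for instance, to fully supported laws under which $\Lambda_T/T$ concentrates at $c$ exponentially fast. Formula \eqref{eq:compound} suggests a squared ratio near $\e^{cT}$ in that case. What the law actually guarantees is asymptotic to $cT$. Here the unfavourable market is allowed to depend on $T$.

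\subsection{The role of large losses}
The collapse requires sudden losses that are large relative to the investor's gap to the ceiling. If such losses are bounded uniformly, the guarantee is continuous at $\varepsilon=0$.

\begin{proposition}\label{P:bounded}
Let $R$ be a market with $\lh\Delta R\geq-\chi$ for a constant $\chi\geq0$. Choose $p\in(2,3]$ with $(p-1)(1+\chi)^{p-2}\leq2$. Then
\[
\frac1{1+\MSR^2(R)}\leq\e^{-k}+\P[\Lambda_T<k]^{1-2/p},\qquad k>0.
\]
For continuous $R$ one may take $p=3$.
\end{proposition}

\section{Examples}\label{S:4}
Example~\ref{E:bond} describes the bonds used in the introduction and in Theorem~\ref{T:tail}. Example~\ref{E:gap} shows that compounding survives across a gap in the support of $\mu$. Example~\ref{E:exp} treats the exponential law.

\begin{example}\label{E:bond}
Let $u:[0,T)\to(0,\infty)$ be continuous and bounded, and let the default time $\tau$ have hazard rate $u^2$. In the filtration generated by the default, consider
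\[
R_t=\int_0^{t\wedge\tau}u(s)(1+u(s))\,\dd s-\ind{\tau\leq t}.
\]
Before default and with $A_t=t$, one has $\lu(\lambda)=\lambda u(1+u)+u^2g(-\lambda)$. This equals $\lambda u-\lambda^2u^2/2$ for $\lambda\geq0$ and is negative for $\lambda<0$. Hence $R$ is a market with $\lh=1/u$ up to default and $\Lambda_t=t\wedge\tau$.

Put $\zeta(t)=\exp(-\int_0^tu)$ and $m(t)=\exp(-\int_0^t(2u+u^2))$. Changing the hazard rate to $u(1+u)$ makes $R$ a martingale. The density $Z_T$ of this equivalent change of measure is $\zeta(\tau)(1+1/u(\tau))$ on $\{\tau<T\}$ and $\zeta(T)$ otherwise. Since $(1+u)^2m=m-m'$, inequality \eqref{eq:HJ} gives
\begin{equation}\label{eq:bond}
1+\MSR^2(R)\leq\int_0^T(1+u)^2m\,\dd t+m(T)=1+\int_0^Tm\,\dd t.
\end{equation}
For $u=0.01$ and $T=10$, the last integral is approximately $9.06$.

The strategy $\lh$ also maximizes the classical local quadratic utility $\lambda u-\lambda^2u^2/2$, and a Sharpe ratio never exceeds its monotone version. The collapse therefore occurs in classical mean--variance analysis as well.
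\end{example}

\begin{example}\label{E:gap}
Suppose $\supp\mu\subset[k,k']$. Take $\varphi=1$ together with $a(t)=(1-\eta)\e^{k-t}$ or $a(t)=(1+\eta)\e^{k'-t}$, and let $\eta\downarrow0$. This yields
\[
\e^k\leq1+\MSR^2(R)\leq\e^{k'},\qquad R\in\mathcal M(\mu).
\]
In particular, \eqref{eq:compound} holds in every market for which the terminal value $\Lambda_T$ is deterministic, whether or not returns are independent.

Now let $\mu=\varepsilon\delta_0+(1-\varepsilon)\delta_k$ with $k>0$ and $\varepsilon\in(0,1)$. Let $(\e^ta(t),\varphi(t))$ move linearly from $(n,1)$ to $(\e^k,0)$ on $[0,\eta]$ and stay constant afterwards. The schedule is lower for $0<n<1$ and upper for $n>\e^k$. As $\eta\downarrow0$, its energy tends to $\varepsilon/|1-n|+(1-\varepsilon)/|\e^k-n|$. Letting $n\downarrow0$ and $n\uparrow\infty$, we obtain
\[
\frac1{\varepsilon+(1-\varepsilon)\e^{-k}}\leq1+\MSR^2(R)\leq\varepsilon+(1-\varepsilon)\e^k,\qquad R\in\mathcal M(\mu).
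\]
Both bounds tend to $\e^k$ as $\varepsilon\downarrow0$. A small chance that the clock never starts is thus harmless, unlike a small chance that it stops along the way.
\end{example}

\begin{example}\label{E:exp}
Let $\mu$ be exponential with rate $u^2$, where $u>0$. The lower schedule $a=(1+u)/(2+u)$, $\varphi(t)=\e^{-ut}$ has energy $u(2+u)/(1+u)$. Proposition~\ref{P:lower} gives
\[
\MSR^2(R)\geq\frac1{2u+u^2},\qquad R\in\mathcal M(\mu).
\]
Consider the bond of Example~\ref{E:bond} with constant $u$ and infinite horizon, mapped to $[0,T]$ by a deterministic time change. It belongs to $\mathcal M(\mu)$, and the calculation in \eqref{eq:bond} shows that it attains the bound. Hence $\Phi_-(\mu)=1+1/(2u+u^2)$, while $\Phi_+(\mu)=\infty$. For small $u$, the guaranteed squared ratio is only about $\frac12\sqrt{\E[\Lambda_T]}$.
\end{example}

\section{Related studies}\label{S:5}

\subsection{Deterministic and random trade-offs}
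The closest work is \cite{CRS}. From it we take the local expected utility, formula \eqref{eq:compound}, the reading of the optimal strategy as portfolio insurance with a ceiling, and the argument behind Lemma~\ref{L:U}. The first two steps in the proof of Proposition~\ref{P:upper} adapt its verification and separation arguments.

For classical mean--variance preferences, the deterministic trade-off was treated by Schweizer \cite{S94}. The sufficiency of a deterministic terminal value is studied by Pham, Rheinl\"ander, and Schweizer \cite{PRS} for continuous prices and by \v{C}ern\'y and Kallsen \cite[Section~3.6]{CK} for locally square-integrable prices. The first part of Example~\ref{E:gap} is a monotone, moment-free version of this known fact. For a random trade-off, the value in a \emph{given} model is described by an opportunity process or a backward equation; see \cite{LP,CK,JMSS,CS}, and \cite{C20} for duality in the monotone case. These descriptions require the joint dynamics of returns and trade-off. We are not aware of earlier sharp bounds in terms of the law of the terminal trade-off, for either version of the Sharpe ratio.

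\subsection{Asymptotic arbitrage}
F\"ollmer and Schachermayer \cite{FS} derive long-run gains from lower-tail estimates for the trade-off in diffusion models. Du and Neufeld \cite{DN} prove their conjecture that a large-deviations estimate yields exponential arbitrage with exponentially small failure probability, assuming that all local martingales are continuous. Proposition~\ref{P:bounded} is a statement of this kind for the monotone Sharpe ratio. Theorem~\ref{T:tail} determines exactly what a lower-tail estimate is worth for this criterion when jumps are unrestricted.

\subsection{Optimization under a prescribed law}
Bayraktar and Miller \cite{BM} and Beiglb\"ock, Eder, Elgert, and Schmock \cite{BEES} optimize over stopping times of a given Brownian motion with a prescribed law. In our problem the underlying process varies too and may jump. Models that drift deterministically until a single jump are also extremal in the variance swap bounds of Hobson and Klimmek \cite{HK}. The passage between potentials and currents in Lemma~\ref{L:discretize} is the classical duality between the principles of Dirichlet and Thomson; see \cite{DS}.

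\section{Conclusions}\label{S:6}
Without independent returns, the compounding formula \eqref{eq:compound} is replaced by two sharp bounds, both governed by the energy \eqref{eq:energy}. The lower bound comes with a trading rule that differs from the rule for independent returns only by a rising ceiling. The bound is fragile: an arbitrarily small chance that opportunities dry up after a large loss reduces compound interest to simple interest.

We do not claim that the infimum and supremum in Theorem~\ref{T:range} are attained for general $\mu$. The markets that approach them jump at fixed dates. For markets without predictable jump times the bounds remain valid, but we have shown sharpness only in special cases, notably Theorem~\ref{T:tail} and the lower bound in Example~\ref{E:exp}. We have not determined the range for continuous prices.

\appendix

\section{Markets and their clocks}\label{A:A}
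We repeatedly use that, for a semimartingale $X$ and a predictable process $B$ of finite variation,
\begin{equation}\label{eq:parts}
BX=B_0X_0+B\sint X+X_-\sint B,\qquad[B,X]=\Delta B\sint X;
\end{equation}
see \cite[Proposition~I.4.49]{JS}.

\begin{proof}[Proof of Lemma~\ref{L:U}]
Write $\xi=\lh x$. From $\lu(\lh)\geq0$ we obtain $\int\xi^2\ind{\xi<-1}F^R(\dd x)<\infty$. Hence $y\mapsto\lu(y\lh)$ is finite and differentiable on $(0,\infty)$, and its derivative vanishes at $1$. As $\xi g'(\xi)=\xi\wedge1-(\xi\wedge1)^2$, this reads
\begin{equation}\label{eq:FOC}
\lh b^{R[1]}+\int\big(\xi\wedge1-\lh h(x)\big)F^R(\dd x)=\lh c^R\lh^\top+\int(\xi\wedge1)^2F^R(\dd x).
\end{equation}
Call the common value $\gamma$. Then $2\lu(\lh)=2\gamma-\gamma=\gamma$, so $\gamma$ integrates $A$.

By \cite[Theorem~III.6.30]{JS}, in the form of \cite[Theorem~H.2]{CRS}, one has $\lh\in L(R)$ if and only if
\[
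\lh c^R\lh^\top+\int(\xi^2\wedge1)F^R(\dd x)+\Big|\lh b^{R[1]}+\int\big(\xi\ind{|\xi|\leq1}-\lh h(x)\big)F^R(\dd x)\Big|
\]
integrates $A$. The first two terms add up to at most $\gamma$. The third equals $|\gamma-\int(\xi\wedge1)\ind{|\xi|>1}F^R(\dd x)|$ and is at most $2\gamma$. Thus $\lh\in L(R)$. The processes $U$ and $[U,U]$ are special because $\int(\xi\wedge1)^2F^R(\dd x)\leq\gamma$. Their drift rates are the two sides of \eqref{eq:FOC}.

Finally, $\Delta U\leq1$ gives $\hat Y\geq0$. The last claim follows from \eqref{eq:parts} and the identities
\[
\hat Y=1-\hat Y_-\sint U,\qquad\hat Y^2=1+\hat Y_-^2\sint([U,U]-2U),\qquad\e^\Lambda=1+\e^\Lambda\sint K.\qedhere
\]
\end{proof}

\section{Schedules and rising ceilings}\label{A:B}
For a lower or upper schedule, put $n(t)=\e^ta(t)$ and $C(t)=\int_0^t(\varphi')^2/|a+a'|\,\dd s$. If $\Lambda_T$ has law $\mu$, then
\begin{equation}\label{eq:EC}
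\En=\E\Big[C(\Lambda_T)+\frac{\varphi(\Lambda_T)^2}{|1-a(\Lambda_T)|}\Big].
\end{equation}
The function $n$ is monotone with $n'=\e^t(a+a')$. The Cauchy--Schwarz inequality therefore gives, for $s<t$ with $C(t)<\infty$,
\begin{equation}\label{eq:jumpcost}
\e^s\,\frac{(\varphi(s)-\varphi(t))^2}{|n(t)-n(s)|}\leq C(t)-C(s).
\end{equation}
We also use that $\Lambda^c=K^c$, and that the continuous part of $f(\Lambda)$ is $f'(\Lambda)\sint\Lambda^c$ for absolutely continuous $f$.

\begin{proof}[Proof of Proposition~\ref{P:lower}]
Step 1: We show admissibility, for any $\beta\in[0,1]$. Equation \eqref{eq:Y} reads $Y=1+\beta\varphi(\Lambda)\sint U-Y_-\sint U$ and has a unique solution by \cite[Theorem~V.7]{P}. Put
\[
H=\beta(1-\varphi(\Lambda)),\qquad V=Y-\beta\varphi(\Lambda),\qquad\bar V=V_-+\Delta H=Y_--\beta\varphi(\Lambda).
\]
Then $H$ is predictable and non-decreasing, and $V=1-\beta+H-\bar V\sint U$. Before the first time at which $\Delta U=1$, we have
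\[
V=\hat Y\big(1-\beta+(1/\hat Y_-)\sint H\big)\geq0.
\]
At that time $V=\bar V(1-\Delta U)=0$, and the argument restarts. There are only finitely many such times, so $V\geq0$ and $0\leq\bar V\leq Y_-$.

Since $\bar V$ is locally bounded, $\vartheta=\bar V\lh$ integrates $R$. The process $\lh\sint R-U$ is non-decreasing, whence $\vartheta\sint R\geq\bar V\sint U=1-Y$. Thus
\begin{equation}\label{eq:dominate}
(1-\vartheta\sint R)^+\leq Y.
\end{equation}
By Lemma~\ref{L:U}, the compensator of $Y^2$ is $-(2Y_-\bar V-\bar V^2)\sint K$, and $2Y_-\bar V-\bar V^2\geq\bar V^2$. Localization yields $\E[\bar V^2\sint K_T]\leq1$. The local martingale $M=U-K$ has $\langle M,M\rangle=(1-\Delta K)\sint K$, so $\bar V\sint M$ is a square-integrable martingale. As $0\leq Y\leq1-\bar V\sint M$, we get $\sup_tY_t\in L^2$. By \eqref{eq:dominate}, $\vartheta\in\Theta$.

\smallskip\noindent
Step 2: We claim that $\Xi=V^2/a(\Lambda)-\beta^2C(\Lambda)$ is a supermartingale. By It\^o's formula and \eqref{eq:parts},
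\[
V^2=V_0^2+(V_-+\bar V)\sint H+\bar V^2\sint([U,U]-2U).
\]
Hence $V^2/a(\Lambda)$ is special with compensator
\[
\frac{V_-+\bar V}{a(\Lambda)}\sint H-\frac{\bar V^2}{a(\Lambda)}\sint K+V_-^2\sint\frac1{a(\Lambda)}.
\]
With all functions evaluated at $\Lambda$, its continuous part has $\Lambda^c$-density
\[
2\beta|\varphi'|\frac{V_-}{a}-(a+a')\Big(\frac{V_-}{a}\Big)^2\leq\beta^2\frac{(\varphi')^2}{a+a'}.
\]
When the clock jumps from $s$ to $t$, we have $1-\Delta K=\e^{s-t}$ and $\bar V=V_-+\beta(\varphi(s)-\varphi(t))$. The compensator then jumps by
\[
\e^s\Big(\frac{\bar V^2}{n(t)}-\frac{V_-^2}{n(s)}\Big)\leq\beta^2\e^s\frac{(\varphi(s)-\varphi(t))^2}{n(t)-n(s)}\leq\beta^2(C(t)-C(s)).
\]
Here we used \eqref{eq:jumpcost} and the elementary inequality
\begin{equation}\label{eq:CS}
\frac{(x+y)^2}{p+q}\leq\frac{x^2}p+\frac{y^2}q,\qquad p>0,\ q\geq0.
\end{equation}
Thus $\Xi$ is a local supermartingale. It is bounded below by $-\beta^2C(\Lambda_T)\in L^1$, which proves the claim.

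\smallskip\noindent
Step 3: Since $a(\Lambda_T)\leq1$, inequality \eqref{eq:CS} gives
\[
Y_T^2\leq\frac{V_T^2}{a(\Lambda_T)}+\frac{\beta^2\varphi(\Lambda_T)^2}{1-a(\Lambda_T)}.
\]
By Step~2 and \eqref{eq:EC}, $\E[Y_T^2]\leq(1-\beta)^2/a(0)+\beta^2\En=1/(a(0)+1/\En)$. Now apply \eqref{eq:dominate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:upper}]
On $\supp\mu$ we have $\e^t\leq n(t)\leq n(0)$, so $\Lambda$ is bounded. Step~1 of the previous proof with $\beta=0$ shows that $\sup_t\hat Y_t\in L^2$, that $\hat\alpha=\hat Y_-\lh$ is admissible, and that $1-\hat\alpha\sint R\leq\hat Y$. By Lemma~\ref{L:U}, $Z=\e^\Lambda\hat Y$ and $\e^{-\Lambda}Z^2=\e^\Lambda\hat Y^2$ are therefore martingales starting at $1$.

\smallskip\noindent
Step 1: We claim that
\begin{equation}\label{eq:weighted}
\E\big[\e^{\Lambda_T}((1-\vartheta\sint R_T)^+)^2\big]\geq1,\qquad\vartheta\in\Theta.
\end{equation}
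Fix $\eta\in(0,1)$. Put $X=1-\vartheta\sint R$, $\sigma=\inf\{t:X_t\leq\eta\}\wedge T$, and $\lambda=\vartheta\ind{[\![0,\sigma]\!]}/X_-$. The process $W=((X^\sigma)^+)^2$ satisfies
\[
W=1-2W_-\sint\big(g\circ(\lambda\sint R)\big);
\]
see \cite[Proposition~2.6]{CRS}, which holds for all semimartingales. We have $\sup_tW_t\in L^1$, and $W_-\geq\eta^2$ on $[\![0,\sigma]\!]$. Hence $g\circ(\lambda\sint R)$ is special, with compensator $\lu(\lambda)\sint A$. By \eqref{eq:parts}, the compensator of $\e^\Lambda W$ is $2\e^\Lambda W_-(\lu(\lh)-\lu(\lambda))\sint A$, which is non-decreasing. Thus $\E[\e^{\Lambda_T}W_T]\geq1$. Since $W_T\leq(X_T^+)^2+\eta^2$, letting $\eta\downarrow0$ proves \eqref{eq:weighted}.

\smallskip\noindent
Step 2: Fix $\vartheta\in\Theta$ and put $\xi=(1-\vartheta\sint R_T)^+-1$. Then $\xi\in L^2$ and $\xi\geq-\vartheta\sint R_T$. Applying \eqref{eq:weighted} to $\hat\alpha+y\vartheta$ with $y>0$ gives
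\[
1\leq\E\big[\e^{\Lambda_T}(\hat Y_T+y\xi)^2\big]=1+2y\E[Z_T\xi]+y^2\E[\e^{\Lambda_T}\xi^2].
\]
Hence $\E[Z_T\xi]\geq0$, that is, $\E[Z_T(1-\vartheta\sint R_T)^+]\geq1$. By the Cauchy--Schwarz inequality, $1+\MSR^2(R)\leq\E[Z_T^2]$.

\smallskip\noindent
Step 3: Let $\beta=1/\En$. Since $a(\Lambda)Z^2=n(\Lambda)\,\e^{-\Lambda}Z^2$, formula \eqref{eq:parts} shows that $a(\Lambda)Z^2-2\beta\varphi(\Lambda)Z$ has compensator
\[
\e^{-\Lambda_-}Z_-^2\sint n(\Lambda)-2\beta Z_-\sint\varphi(\Lambda).
\]
Its continuous part has $\Lambda^c$-density $-|a+a'|Z_-^2+2\beta|\varphi'|Z_-\leq\beta^2(\varphi')^2/|a+a'|$. When the clock jumps from $s$ to $t$, it jumps by
\[
-\e^{-s}|n(t)-n(s)|Z_-^2+2\beta(\varphi(s)-\varphi(t))Z_-\leq\beta^2(C(t)-C(s)),
\]
by maximization over $Z_-$ and \eqref{eq:jumpcost}. So $a(\Lambda)Z^2-2\beta\varphi(\Lambda)Z-\beta^2C(\Lambda)$ is a local supermartingale with integrable supremum, hence a supermartingale. With $a\geq1$ and $\varphi$ evaluated at $\Lambda_T$, we have
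\[
Z_T^2\leq aZ_T^2-2\beta\varphi Z_T+\frac{\beta^2\varphi^2}{a-1}.
\]
In view of \eqref{eq:EC}, this yields $\E[Z_T^2]\leq a(0)-2\beta+\beta^2\En=a(0)-1/\En$.
\end{proof}

\section{The range of the maximal monotone Sharpe ratio}\label{A:C}
We discretize $\mu$, apply a finite-dimensional minimax theorem, and obtain a list of first and second moments. We then construct a positive martingale with these moments and a market that it prices.

\subsection{Markets priced by a given martingale}
Models with finitely many dates are embedded in $[0,T]$ as piecewise constant processes.

\begin{lemma}\label{L:discrete}
Consider finitely many dates $j$ and a strictly positive martingale $Z$ starting at $1$. Put $X_j=Z_j/Z_{j-1}$ and suppose $r_j=\E[X_j^2|\F_{j-1}]<\infty$. Let $R$ be bounded with $\E[X_j\Delta R_j|\F_{j-1}]=0$. Suppose each date is either \emph{idle}, meaning $\Delta R_j=0$, or \emph{active}, meaning $\lambda_j\Delta R_j=1-X_j/r_j$ for some $\F_{j-1}$-measurable $\lambda_j$. Then $R$ is a market and $Z$ is the density process of an equivalent martingale measure. The clock stands still at idle dates and jumps by $\log r_j$ at active dates.
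\end{lemma}
\begin{proof}
With $\Delta A_j=1$, we have $1-2\lu_j(\lambda)=\E[((1-\lambda\Delta R_j)^+)^2|\F_{j-1}]$. At an idle date this is $1$. In general it is at least $1/r_j$ by the Cauchy--Schwarz inequality, since $\E[X_j(1-\lambda\Delta R_j)|\F_{j-1}]=1$. At an active date, $\lambda_j$ attains this bound, so $1-\Delta K_j=1/r_j$.
\end{proof}

Note that $\E[X_j(1-X_j/r_j)|\F_{j-1}]=0$, so $1-X_j/r_j$ is always a legitimate return when it is bounded. We use two constructions.

\emph{Topping up.} Suppose a random variable $\ell$, not smaller than the current clock $\Lambda$, has been revealed at an idle date. Put $r=\e^{\ell-\Lambda}$. Append an active date at which $X$ has conditional mean $1$ and takes the values $1/2$ and $2r-1$, with return $1-X/r\in(-1,1)$. The conditional second moment of $X$ is $r$, so the clock ends at $\ell$.

\emph{Completing.} Suppose $\Omega$ is finite and let $\Q$ have density $Z_T$. Let the components of $R$ be the $\Q$-martingales $\Q[\{\omega\}|\F_\cdot]-\Q[\{\omega\}]$ for $\omega\in\Omega$, with trivial initial $\sigma$-field. Every $\Q$-martingale starting at $0$ is a linear combination of these, so all dates are active. The payoff $1-Z_T/\E[Z_T^2]$ is attainable at zero cost. Hence $1+\MSR^2(R)\geq\E[Z_T^2]$ by \eqref{eq:MSR}, and this inequality persists when further dates are appended.

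\subsection{Discretization}
Fix $\delta\in(0,1)$. Among the cells $[0,\delta],(\delta,2\delta],(2\delta,3\delta],\ldots$, let $I_1,I_2,\ldots$ be those of positive $\mu$-mass, with left endpoints $\ell_1<\ell_2<\cdots$. If there are finitely many, let $N$ be their number. Otherwise choose $N$ so large that $I_\infty=(\ell_N+\delta,\infty)$ has mass at most $\delta^2$. For $1\leq i\leq N$, put
\[
p_i=\mu(I_i),\qquad p_\infty=\mu((\ell_N+\delta,\infty)),\qquad G_i=\sum_{j=i}^Np_j+p_\infty,\qquad x_0=1,\qquad x_i=\e^{\ell_i}.
\]
A \emph{density} is a vector $z=(z_1,\ldots,z_N,z_\infty)\geq0$ with $\sum_{i=1}^Np_iz_i+p_\infty z_\infty=1$. Let $\Sigma$ be the compact convex set of densities with $z_\infty=0$. For a density $z$, define
\[
q_i=\sum_{j=i}^Np_jz_j+p_\infty z_\infty,\qquad s_i(z)=\frac{q_i^2}{x_{i-1}G_i},\qquad w_i(z)=\frac{p_iz_i^2}{x_i}.
\]
The functions $s_i$ and $w_i$ are convex, and $s_1=1$. For $n\in\R^N$, put
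\begin{gather*}
B(n,z)=\sum_{i=2}^N|n_i-n_{i-1}|s_i(z)+\sum_{i=1}^N|x_i-n_i|w_i(z),\\
\mathcal N_-=\{0\leq n_1\leq\cdots\leq n_N,\ n_i\leq x_i\text{ for all }i\},\qquad
\mathcal N_+=\{n_1\geq\cdots\geq n_N,\ n_i\geq x_i\text{ for all }i\}.
\end{gather*}
On each of $\mathcal N_\pm$, the function $B$ is affine in $n$. Since $\Sigma$ is compact, the minimax theorem \cite[Corollary~37.3.2]{R} allows us to interchange the two optimizations in each of
\[
\Psi_-=\max_{n\in\mathcal N_-}\min_{z\in\Sigma}\{n_1+B(n,z)\},\qquad
\Psi_+=\inf_{n\in\mathcal N_+}\max_{z\in\Sigma}\{\e^\delta n_1-B(n,z)\}.
\]

\begin{lemma}\label{L:discretize}
One has $1/\Phi_-(\mu)\leq\e^\delta/\Psi_-+\delta^2/(1-\e^{-\delta})$. If $\mu$ has bounded support, then $\Phi_+(\mu)\leq\Psi_+$.
\end{lemma}
\begin{proof}
By continuity, it is enough to consider $n\in\mathcal N_\pm$ for which all the defining inequalities are strict. Let $E$ be the minimum of
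\begin{equation}\label{eq:discenergy}
\sum_{i=2}^N\frac{x_{i-1}G_i(\varphi_{i-1}-\varphi_i)^2}{|n_i-n_{i-1}|}+\sum_{i=1}^N\frac{p_ix_i\varphi_i^2}{|x_i-n_i|}
\end{equation}
over $(\varphi_i)\in\R^N$ with $\varphi_1=1$. Replacing $\varphi_i$ by $\min_{j\leq i}\varphi_j^+$ increases no term, so the unique minimizer is non-negative and non-increasing. Put $z_i=x_i\varphi_i/(E|x_i-n_i|)$ and $z_\infty=0$. Summing the first-order conditions from $i$ to $N$ gives
\[
q_i=\frac{x_{i-1}G_i(\varphi_{i-1}-\varphi_i)}{E|n_i-n_{i-1}|},\qquad i\geq2.
\]
Substituting this into \eqref{eq:discenergy} and summing by parts gives $E=Eq_1$. Hence $z\in\Sigma$, and direct substitution shows $B(n,z)=1/E$.

Fix $\eta\in(0,\delta)$. Let $(n(t),\varphi(t))$ start at $(n_1,1)$, move linearly from $(n_{i-1},\varphi_{i-1})$ to $(n_i,\varphi_i)$ on $[\ell_{i-1}+\delta,\ell_{i-1}+\delta+\eta]$ for $2\leq i\leq N$, and be constant in between and afterwards. Put $a(t)=\e^{-t}n(t)$ for $n\in\mathcal N_-$, and $a(t)=\e^{\delta-t}n(t)$ for $n\in\mathcal N_+$.

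On $I_i$ we have $a\leq n_i/x_i<1$ in the first case and $a\geq n_i/x_i>1$ in the second. In the first case, also $a\leq\e^{-\delta}$ beyond $\ell_N+\delta$. On the $i$-th transition interval, $\mu((t,\infty))\leq G_i$. Furthermore, $\varphi=\varphi_i$ on $I_i$ outside a set whose $\mu$-mass vanishes as $\eta\downarrow0$. We thus obtain a lower, respectively upper, schedule with
\[
\limsup_{\eta\downarrow0}\En_\mu(a,\varphi)\leq\e^\delta E+\frac{\delta^2}{1-\e^{-\delta}},\qquad\text{respectively}\qquad\limsup_{\eta\downarrow0}\En_\mu(a,\varphi)\leq E.
\]
In the second case, $\Phi_+(\mu)\leq\e^\delta n_1-B(n,z)$. In the first case, the function $y\mapsto1/(n_1+1/y)$ is increasing, concave, and $1$-Lipschitz, and it vanishes at $0$. Hence
\[
\frac1{\Phi_-(\mu)}\leq\frac{\e^\delta}{n_1+B(n,z)}+\frac{\delta^2}{1-\e^{-\delta}}.
\]
Both claims follow on bounding $B(n,z)$ below by its minimum over $\Sigma$ and optimizing over $n$.
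\end{proof}

\subsection{A martingale with prescribed moments}
The clock constrains conditional second moments, while the discrete problem controls only unconditional ones. The next lemma closes this gap. We write $\pi(f)=\int f\,\dd\pi$.

\begin{lemma}\label{L:split}
Let $y$ be a strictly positive function on a finite set and let $r\geq1$. Every non-zero measure $\pi$ with $\pi(1)\pi(y^2)\geq r\pi(y)^2$ is a finite sum of non-zero measures for which equality holds.
\end{lemma}
\begin{proof}
For $r=1$, use point masses. For $r>1$, consider $f(\pi)=\sqrt{\pi(1)\pi(y^2)}-\sqrt r\,\pi(y)$. This function is continuous, concave, and positively homogeneous. Thus $\{\pi\geq0:f(\pi)\geq0\}$ is a closed convex cone without lines, and each of its elements is a finite sum of elements of its extreme rays \cite[Theorem~18.5]{R}. A measure with $f>0$ charges at least two points. One of its masses can be perturbed in both directions within the cone, so it does not lie on an extreme ray.
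\end{proof}

\begin{lemma}\label{L:chain}
Let $z$ be a strictly positive density and let $H_1,\ldots,H_{N+1}$ satisfy
\begin{equation}\label{eq:H}
H_{N+1}=p_\infty z_\infty^2/x_N,\qquad H_i\geq\max\{s_i(z),\,w_i(z)+H_{i+1}\},\quad1\leq i\leq N.
\end{equation}
Put $J=\sum_{i=1}^Nx_i(H_i-H_{i+1})$. On some finite filtered probability space there are a strictly positive martingale $Z_0,\ldots,Z_N$ and a stopping time $\iota$ with $\P[\iota=i]=p_i$ for $i\in\{1,\ldots,N,\infty\}$ such that
\begin{enumerate}[(1)]
\item $\E[Z_0]=1$ and $\E[Z_0^2]=H_1$;
\item $\E[Z_i^2|\F_{i-1}]=(x_i/x_{i-1})Z_{i-1}^2$ on $\{\iota\geq i\}$, and $Z$ is constant from $\iota$ on;
\item $\E[Z_N^2\ind{\iota\leq N}]=J$, and $Z_N=z_\infty$ on $\{\iota=\infty\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a Markov chain backwards. Each state carries a mass and a value $y>0$. The moments of a set of states are the sums of $1$, $y$, and $y^2$, weighted by mass. We construct sets $L_i$ of states with moments $(G_i,q_i,x_{i-1}H_i)$.

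Let $L_{N+1}$ consist of one state with mass $p_\infty$ and value $z_\infty$; it is empty if $p_\infty=0$. Given $L_{i+1}$, adjoin at most two absorbing \emph{exit states} with positive values and moments $(p_i,p_iz_i,x_i(H_i-H_{i+1}))$. This is possible because $z_i>0$ and $x_i(H_i-H_{i+1})\geq p_iz_i^2$. The masses on the enlarged set form a measure $\pi$ with moments $(G_i,q_i,x_iH_i)$.

Since $H_i\geq s_i(z)$, Lemma~\ref{L:split} applies with $r=x_i/x_{i-1}$ and gives $\pi=\sum_j\pi_j$. For each $j$, place in $L_i$ a state with mass $\pi_j(1)$, value $\pi_j(y)/\pi_j(1)$, and transition law $\pi_j/\pi_j(1)$. Each transition preserves the mean value and multiplies its square by $r$ on average. Hence $L_i$ has moments $(G_i,q_i,x_iH_i/r)$, as required.

Start the chain at time $0$ in $L_1$ according to the masses, which add up to $G_1=1$. Let $Z$ be the value of the current state and $\iota$ the time of arrival at an exit state. All claims hold by construction.
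\end{proof}

\subsection{Proof of Theorem~\ref{T:range}}
Propositions~\ref{P:lower} and \ref{P:upper} give $\Phi_-(\mu)\leq1+\MSR^2(R)\leq\Phi_+(\mu)$ on $\mathcal M(\mu)$. It remains to approach both bounds by markets of the stated kind.

\smallskip\noindent
Step 1: The infimum. Choose $z\in\Sigma$ with $n_1+B(n,z)\leq\Psi_-$ for all $n\in\mathcal N_-$. Define $H$ by equality in \eqref{eq:H}, so that $H_{N+1}=0$. Let $n_i=x_j$ for the largest $j\leq i$ with $H_j=s_j(z)$. Let $n_i=0$ if there is no such $j$, and put $n_0=0$. Then $n\in\mathcal N_-$. Moreover, $n_i>n_{i-1}$ implies $H_i=s_i(z)$, while $n_i<x_i$ implies $H_i-H_{i+1}=w_i(z)$. Summation by parts gives
\[
\Psi_-\geq n_1+B(n,z)=\sum_{i=1}^N(n_i-n_{i-1})H_i+\sum_{i=1}^N(x_i-n_i)(H_i-H_{i+1})=J.
\]

The value $J$ obtained from equality in \eqref{eq:H} is a continuous function $J(z)$ of the density. Take a strictly positive density $\tilde z$ near $z$ and apply Lemma~\ref{L:chain} to it. Reveal $\F_0$ at an initial idle date, at which $Z$ moves from $1$ to $Z_0$. At the dates $i=1,\ldots,N$, trade one asset with return $1-X_i/r_i$. By Lemma~\ref{L:discrete}, the clock then stands at $\ell_{\iota\wedge N}$.

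At a further idle date, draw $\ell$ with conditional law $\mu(\,\cdot\,|I_\iota)$. On $\{\iota=\infty\}$, multiply $Z$ at this date by $\e^{-\ell}/m$, where $m$ is the mean of $\e^{-\ell}$ under $\mu(\,\cdot\,|I_\infty)$. Finally, top up the clock to $\ell$. The resulting market lies in $\mathcal M(\mu)$, and \eqref{eq:HJ} gives
\[
1+\MSR^2(R)\leq\E[Z_T^2]\leq\e^\delta J(\tilde z)+\frac{p_\infty\tilde z_\infty^2}{mx_N},
\]
the last term being absent if $p_\infty=0$. Let $\Phi'$ be the infimum of $1+\MSR^2(R)$ over one-asset markets in $\mathcal M(\mu)$ of the stated kind. Letting $\tilde z\to z$ shows $\Phi'\leq\e^\delta\Psi_-<\infty$. By Lemma~\ref{L:discretize},
\[
\frac1{\Phi_-(\mu)}\leq\frac{\e^{2\delta}}{\Phi'}+\frac{\delta^2}{1-\e^{-\delta}}.
\]
Letting $\delta\downarrow0$ yields $\Phi'\leq\Phi_-(\mu)$.

\smallskip\noindent
Step 2: The supremum when $\supp\mu\subset[0,L]$. The pair $a(t)=2\e^{L-t}$, $\varphi=1$ is an upper schedule, and $\mathcal M(\mu)$ is non-empty by Step~1. Hence $1\leq\Phi_+(\mu)<\infty$. By Lemma~\ref{L:discretize} and the minimax theorem, there is $z\in\Sigma$ with
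\[
\e^\delta n_1-B(n,z)\geq\Phi_+(\mu),\qquad n\in\mathcal N_+.
\]
Put $H_i=\e^\delta-\sum_{j<i}w_j(z)$ for $i\leq N$, and $H_{N+1}=0$. For the constant vector $n=x_N$, the left-hand side equals $J$, so $J\geq\Phi_+(\mu)$. For $n_j=x_N+y\ind{j<i}$ with $i\geq2$ and $y\geq0$, it equals $J+y(H_i-s_i(z))$. Hence $H_i\geq s_i(z)$, which also holds for $i=1$. As $p_\infty=0$, we have $s_N\geq w_N$. Thus \eqref{eq:H} is satisfied.

The constraints $s_i(z)+\sum_{j<i}w_j(z)\leq\e^\delta$ are convex and hold for the constant density $1$. Mixing $z$ with this density, we may assume that $z$ is strictly positive and $J\geq\Phi_+(\mu)-\delta$. Take $Z$ from Lemma~\ref{L:chain} and put $Z'=Z/Z_0$. Then $\E[(Z_N')^2|\F_0]\leq x_N\leq\e^L$, so
\[
J-\E[(Z'_N)^2]=\E\big[(Z_0^2-1)(Z_N')^2\big]\leq\e^L\,\E[|Z_0^2-1|]\leq\e^L\sqrt{(\e^\delta-1)(\e^\delta+3)}.
\]
Reveal $\F_0$ at an initial date at which $Z'$ stays equal to $1$, and complete the market for $Z'$. Its clock ends at $\ell_\iota$. Draw $\ell$ from $\mu(\,\cdot\,|I_\iota)$ at an idle date and top up. This gives $R\in\mathcal M(\mu)$ with $1+\MSR^2(R)\geq\E[(Z_N')^2]$. As $\delta\downarrow0$, the right-hand side is at least $\Phi_+(\mu)-o(1)$.

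\smallskip\noindent
Step 3: The supremum for unbounded support. Let $\ell$ have law $\mu$ and take $L>1$ so large that $\rho=\P[\ell>L\,|\,\ell>1]<1/\e$. At the first date, reveal whether $\ell>1$, with $X_1=1$. At the second date, reveal whether $\ell>L$, and set
\[
X_2=1+\sqrt{\frac{(\e-1)(1-\rho)}{\rho}}\,\ind{\ell>L}-\sqrt{\frac{(\e-1)\rho}{1-\rho}}\,\ind{1<\ell\leq L}>0.
\]
Then $r_2=\e$ on $\{\ell>1\}$. At the third date, let $X_3=1$ on $\{\ell\leq L\}$. On $\{\ell>L\}$, let $X_3$ be an independent positive two-point variable with mean $1$ and second moment $\e^{L-1}$. Complete this finite market. Its clock ends at $0$, $1$, or $L$ and does not exceed $\ell$. Reveal $\ell$ and top up. The resulting $R\in\mathcal M(\mu)$ satisfies
\[
1+\MSR^2(R)\geq\E[X_2^2X_3^2]\geq\P[\ell>1](\e-1)(1-\rho)\e^{L-1}.
\]
This tends to $\infty$ with $L$, so both the supremum and $\Phi_+(\mu)$ are infinite.\qed

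\section{Guarantees from a single quantile}\label{A:D}
\begin{proof}[Proof of Theorem~\ref{T:tail}]
For fixed $v\in(0,1)$, the first integral in \eqref{eq:vkappa} decreases continuously from $\infty$ to $0$ as $\kappa$ increases. The first equation therefore defines a continuous, strictly increasing function $\kappa(v)$, and $\kappa(v)\leq v/k$. Define $w:[0,k]\to[0,v]$ and $u$ by
\[
\int_0^{w(t)}\frac{1-y}{D(y)}\,\dd y=k-t,\qquad u=\frac w{1-w}.
\]
Then $w(0)=v$, $w(k)=0$, and $w'=-D(w)/(1-w)$. The second integral in \eqref{eq:vkappa} equals $\int_0^ku^2\,\dd t$. It is continuous and strictly increasing in $v$, because $w(t)$ increases with $\kappa$ for $t<k$. It is at most $-\log(1-v)$, and it tends to $\infty$ as $v\uparrow1$ since $D\leq1+1/k$. This proves existence and uniqueness of $(v,\kappa)$.

\smallskip\noindent
\ref{tail.1}: On $[0,k]$, let $\zeta$ and $m$ be as in Example~\ref{E:bond} and put
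\[
a=\frac{\kappa(1-w)}{D(w)},\qquad\psi=\frac{w\zeta}{D(w)}.
\]
Extend these continuously by $a=1$ and $\psi=0$ beyond $k$. On $[0,k)$, differentiation gives
\[
a+a'=(1+u)^2a=\frac{\kappa}{(1-w)D(w)},\qquad\psi'=-(a+a')\zeta,\qquad\Big(\frac{\zeta^2}{D(w)}\Big)'=-(a+a')\zeta^2.
\]
The first identity shows that $am$ is constant. In particular,
\begin{equation}\label{eq:am}
(1-\varepsilon)\zeta(k)^2=m(k)=a(0)=\frac{\kappa(1-v)}{D(v)}.
\end{equation}
Since $1-a=w^2/D(w)$, we have $\psi^2/(1-a)=\zeta^2/D(w)$ on $[0,k)$. The other two identities then yield, for all $t\geq0$,
\[
\int_0^t\frac{(\psi')^2}{a+a'}\,\dd s+\frac{\psi(t)^2}{1-a(t)}=\frac1{D(v)}-\frac{\zeta(k)^2}{\kappa}\ind{t\geq k}.
\]
If $\mu([0,k))\leq\varepsilon$, then by \eqref{eq:am} the $\mu$-integral of this function is at most $v/D(v)=\psi(0)$. Hence $(a,\psi/\psi(0))$ is a lower schedule for $\mu$ with energy at most $1/\psi(0)$. By Proposition~\ref{P:lower},
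\[
1+\MSR^2(R)\geq a(0)+\psi(0)=\frac{\kappa(1-v)+v}{D(v)}=1+S(k,\varepsilon).
\]
The proof of that proposition gives the same bound with $\beta=\psi(0)/(a(0)+\psi(0))$, so the trading rule need not depend on $\mu$ either.

\smallskip\noindent
\ref{tail.2}: After rescaling time, we may assume $T=k$. Take the bond of Example~\ref{E:bond} with the function $u$ above. Then $\P[\Lambda_T<k]=1-\exp(-\int_0^ku^2\,\dd t)=\varepsilon$. Since $m=a(0)/a=-a(0)w'/\kappa$, inequality \eqref{eq:bond} gives
\[
\MSR^2(R)\leq\int_0^km\,\dd t=\frac{a(0)v}{\kappa}=S(k,\varepsilon).
\]
By \ref{tail.1}, equality holds.

\smallskip\noindent
\ref{tail.3}: The last display and $m<1$ on $(0,k]$ give $S(k,\varepsilon)<k$. If $k\geq k_0>0$, then $D\leq1+1/k_0$, so the second equation in \eqref{eq:vkappa} forces $v\to0$ as $\varepsilon\downarrow0$. On $[0,v]$, the ratio $D(w)/(w^2+\kappa)$ lies between $1-v$ and $1$. Put $\tilde\theta=\arctan(v/\sqrt\kappa)$. Up to factors tending to $1$, we obtain
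\[
k\sim\frac{\tilde\theta}{\sqrt\kappa},\qquad\varepsilon\sim\sqrt\kappa\,(\tan\tilde\theta-\tilde\theta),\qquad S(k,\varepsilon)\sim\frac{\sin\tilde\theta\cos\tilde\theta}{\sqrt\kappa}.
\]
Thus $\tilde\theta(\tan\tilde\theta-\tilde\theta)\to c$, which gives $\tilde\theta\to\theta$ and the claim.
\end{proof}

\section{Economic implications}\label{A:E}
\begin{proof}[Proof of Corollary~\ref{C:simple}]
\ref{simple.1}: For $\mu=\delta_0$, Example~\ref{E:gap} gives $\Phi_-(\mu)=1$. Otherwise it suffices to prove \eqref{eq:simple} for $k\in\supp\mu$, because the right-hand side increases beyond the support. Put $\rho=\mu([0,k])$, $G(t)=\mu((t,\infty))$, and $q(t)=\mu((t,k])/\rho$. On $[0,k]$ we have $G=\rho q+1-\rho\geq q\geq q^2$. Any lower schedule satisfies $a\leq1$ on $[0,k]$, and
\[
1=\varphi(0)=\int_0^k|\varphi'|q\,\dd t+\frac1\rho\int_{[0,k]}\varphi\,\dd\mu.
\]
The Cauchy--Schwarz inequality gives
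\[
\frac1{\En_\mu(a,\varphi)}\leq\int_0^k(a+a')\frac{q^2}G\,\dd t+\frac1{\rho^2}\int_{[0,k]}(1-a)\,\dd\mu\leq k+1-a(0)+\frac1\rho.
\]
This proves \eqref{eq:simple}.

Next, $k^*\mu([0,k^*))\leq1\leq k^*\mu([0,k^*])$. Hence \eqref{eq:simple} yields $\Phi_-(\mu)\leq1+2k^*$. The lower schedule $a=1/2$, $\varphi(t)=(1-t/k^*)^+$ has energy at most $2/k^*+2\mu([0,k^*))\leq4/k^*$, which gives $\Phi_-(\mu)\geq k^*/4$.

\smallskip\noindent
\ref{simple.2}: By \eqref{eq:simple}, $\limsup\Phi_-(\mu_T)/T\leq c''$. Put $\varepsilon_T=\mu_T([0,c'T))\vee T^{-2}$, so that $T\varepsilon_T\to0$. Theorems~\ref{T:range} and \ref{T:tail} give $\Phi_-(\mu_T)\geq S(c'T,\varepsilon_T)\sim c'T$. Now let $c'\uparrow c$ and $c''\downarrow c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:bounded}]
By Taylor's formula and the choice of $p$, we have $(1-y)^p\leq1-py+py^2$ for $y\in[-\chi,1]$. Also $p(p-1)/2\leq p$. It\^o's formula therefore shows that
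\[
\hat Y^p-p\hat Y_-^p\sint([U,U]-U)
\]
is non-increasing. By Lemma~\ref{L:U}, $\hat Y^p$ is a non-negative local supermartingale, so $\E[\hat Y_T^p]\leq1$. The same lemma gives $\E[\e^{\Lambda_T}\hat Y_T^2]\leq1$. Using \eqref{eq:dominate} with $\beta=0$ and H\"older's inequality, we obtain
\[
\frac1{1+\MSR^2(R)}\leq\E[\hat Y_T^2\ind{\Lambda_T\geq k}]+\E[\hat Y_T^2\ind{\Lambda_T<k}]\leq\e^{-k}+\P[\Lambda_T<k]^{1-2/p}.\qedhere
\]
\end{proof}

\end{document}
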